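# Aspiration-based Perturbed Learning Automata with Separated Aspiration Rates: Learning Pure Nash Equilibria of Generic Games without Weak Acyclicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence of learning automata to pure Nash equilibria has been sought in weakly acyclic games, since agents that are best responding appear to have no reason to move. We show that the aspiration-based perturbed learning automata (APLA) of Chasparis do not need this hypothesis. The update rule is unchanged, but the agents adapt their aspirations at different, well separated rates and tremble rarely. We assume positive measurements, a sufficiently steep aspiration factor, and i.i.d. zero-mean noise smaller than the least gap between two utilities of an agent. Then, in every generic finite game that has a pure Nash equilibrium, APLA with a small constant step size plays an equilibrium with high probability after a time polynomial in the inverse step size. With slowly decreasing step sizes, the strategies converge almost surely. The same holds for generic games on every network in which no cycle lies strictly downstream of another. On all other networks, no payoff-based rule has this property.

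We also obtain equilibrium selection in generic games on the complete network. If one agent adapts much more slowly from a low initial aspiration, and another has at least three actions, then APLA selects the pure equilibrium that is best for the slow agent. No other pure equilibrium Pareto dominates it. Finally, the noise bound is sharp, and the convergence guarantee fails for every continuous reinforcement factor that is strictly increasing in the measured utility.

**Keywords:** learning automata, aspiration learning, payoff-based learning, generic games, equilibrium selection, noisy observations

## 1 Introduction

A learning automaton keeps a probability distribution over its own actions and shifts it towards the action just played, by an amount that depends on the reward [3]. It needs no model of the game and no information about the other agents. Its small steps also average out measurement noise. These features make it a natural tool for distributed optimization.

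The weakness of such schemes is that they follow better replies. Suppose that some agents cycle forever, while the others play actions that are strict best replies throughout the cycle. The second group stays where it is, even if every equilibrium requires it to move. Accordingly, the global results for perturbed learning automata (PLA) [2] and for their aspiration-based version APLA [1] assume weak acyclicity. Rules with explicit moods reach equilibrium in all generic games that have a pure one [6, 7], but they compare exact payoffs. Chasparis [2, Section II-D] singled out this contrast between the scope of one family and the noise tolerance of the other.

We show that APLA can have both. The reason is the floor in its aspiration factor. An agent whose utility is well below its aspiration reinforces all disappointing actions equally. Its strategy then moves as a martingale, so it can abandon a strict best reply with a probability that is only polynomially small in the step size. At a strict equilibrium the disappointment fades, and departures become exponentially unlikely. With separated aspiration rates, this difference suffices in every generic game with a pure equilibrium, provided that the noise is smaller than the utility gaps and the factor is steep enough.

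Section 2 describes the dynamics, and Section 3 discusses earlier work and lists the contributions. Section 4 introduces the relevant class of games. Section 5 estimates the transition probabilities. Section 6 proves convergence, and Section 7 treats equilibrium selection. Section 8 gives an example and examines the hypotheses, and Section 9 concludes. Three technical lemmas are proved in the appendices.

**Notation:**

- $\|\cdot\|$ is the $\ell_1$ norm, summed over the agents when applied to strategy profiles.
- $e_a$ is the strategy that plays action $a$ with probability one, and $e_\alpha=(e_{\alpha_1},\dots,e_{\alpha_n})$.
- $(b,\alpha_{-i})$ is the profile $\alpha$ with the action of agent $i$ replaced by $b$.
- $\mathcal F_t$ is the history up to time $t$, and $z^+=\max\{z,0\}$.
- Positive constants $c,C$ may change from line to line. They do not depend on the step size $\epsilon$, the time or the initial state. The symbol $o(1)$ refers to $\epsilon\downarrow0$, with the same uniformity.

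## 2 Aspiration-based Perturbed Learning Automata (APLA)

### 2.1 Algorithm

There are $n\ge2$ agents. Agent $i$ has a finite set $\mathcal A_i$ of at least two actions and a utility $u_i>0$ defined on $\mathcal A=\prod_i\mathcal A_i$. Its state consists of a strategy $x_i(t)$, which is a distribution on $\mathcal A_i$, and an aspiration $\rho_i(t)$. Round $t+1$ has four steps.

1. **Action update.** Independently of the others, agent $i$ draws $\alpha_i(t+1)$ from $x_i(t)$ with probability $1-\lambda$. With probability $\lambda$ it *trembles* and draws uniformly.
2. **Evaluation.** It measures $\tilde u_i=u_i(\alpha(t+1))+\upsilon_i(t+1)$.
3. **Strategy update.** It sets
$$x_i(t+1)=x_i(t)+\epsilon\,\phi(\tilde u_i,\rho_i(t))\,\big(e_{\alpha_i(t+1)}-x_i(t)\big),\qquad \phi(v,\rho)=\max\{h,\;v-\zeta(\rho-v)^+\}.$$
4. **Aspiration update.** It sets $\rho_i(t+1)=\rho_i(t)+\epsilon\nu_i\,(\tilde u_i-\rho_i(t))$.

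This is Algorithm 1 of [1], except that the rate $\nu_i$ may depend on the agent. The *gap* $\gamma$ of the game is the smallest nonzero value of $|u_i(\alpha)-u_i(\beta)|$ over all $i,\alpha,\beta$. The following two assumptions hold throughout, unless stated otherwise.

**Assumption 1 (Measurements).** The vectors $\upsilon(t)$ are i.i.d., have mean zero, are independent of the agents' randomization, and satisfy $|\upsilon_i|\le\bar\upsilon$. With $H=\max_{i,\alpha}u_i(\alpha)+\bar\upsilon$,
$$0<h<\min_{i,\alpha}u_i(\alpha)-\bar\upsilon,\qquad \epsilon<\min\{1,1/H\},\qquad \rho_i(0)\in[0,H].$$

**Assumption 2 (Noise level and slope).** $\bar\upsilon<\gamma$ and $\zeta\ge H/(\gamma-\bar\upsilon)$.

Aspirations therefore stay in $[0,H]$, and $h\le\phi(\tilde u_i,\rho_i)\le\tilde u_i\le H$. The factor $\phi$ is nondecreasing in $v$ and $\zeta$-Lipschitz in $\rho$.

We use two choices of rates, the first for convergence and the second for selection.

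**Property 1 (Separated rates).** $\lambda=\epsilon^q$ and $\nu_i=\epsilon^{p_i}$, where $5\le p_1<\dots<p_n\le q-1$.

**Property 2 (One patient agent).** $\lambda=\epsilon^q$ and $\nu_i=\epsilon^{p_i}$ for $i<n$, where $5\le p_1<\dots<p_{n-1}\le q-1$. The last agent uses
$$\nu_n(t)=e^{-1/\sqrt\epsilon}/\log(t+3).$$

The numbering of the agents is arbitrary, so Property 1 needs no coordination. It holds almost surely if $q=7$ and each agent privately draws $p_i$ uniformly from $[5,6]$.

Write $\bar\phi_i(v,\rho)=\mathbb E\,\phi(v+\upsilon_i,\rho)$ for the mean reinforcement, which is nondecreasing in $v$. Put $\eta=\min\{h,\gamma/2\}/\zeta$.

**Lemma 1 (Mean reinforcement).** *There is $c_0>0$ such that, for all $i$ and all values $v,v'$ of $u_i$:*

*(a) if $\rho\ge v+\gamma-\eta$, then $\bar\phi_i(v,\rho)=h$;*

*(b) if $\rho\le v+\eta$ and $v'<v$, then $\bar\phi_i(v,\rho)\ge\bar\phi_i(v',\rho)+c_0$.*

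*Proof.* (a) We have $\zeta(\rho-v-\upsilon_i)\ge\zeta(\gamma-\bar\upsilon)-\zeta\eta\ge H-h$, so $\phi(v+\upsilon_i,\rho)=h$.

(b) The difference $\phi(v+\upsilon_i,\rho)-\phi(v'+\upsilon_i,\rho)$ is nonnegative. If $\upsilon_i\ge0$, it is at least $(v+\upsilon_i-\zeta\eta)-(v'+\upsilon_i)\ge\gamma/2$. This event has positive probability because $\upsilon_i$ has mean zero. ∎

### 2.2 Motivation

Part (b) of Lemma 1 keeps the process at a strict equilibrium. Part (a) lets it leave a cycle: a bystander whose utility varies along the cycle acquires a high aspiration in its good phases, and is then free to drift in its bad ones.

Reaching an equilibrium may require many bystanders to move, and their good phases need not coincide. Separated rates resolve this. The slowest agent can acquire its aspiration first. The next one can then do so in a time too short to affect the slowest, and so on.

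## 3 Related work and contributions

### 3.1 Related work

*Reinforcement-based learning.* The closest work is [1], which studies APLA in weakly acyclic games in an iterated limit with vanishing noise. It builds on [2] and on aspiration learning [14, 15]. Product sets closed under better replies are attracting for sign-preserving selection dynamics [4] and for stochastic regularized learning [5]. Such a set need not contain a pure equilibrium, and this is the obstacle that we overcome.

We use none of the estimates of [1]. In particular, Lemma 6 of [1] assigns an exponentially small probability to the adoption of a better reply after one tremble. The submartingale argument in Lemma 5(b) below shows that this probability is at least of order $\epsilon$.

*Rules with moods or test phases.* Young's trial-and-error rule [6] plays a pure equilibrium most of the time in every interdependent game that has one. The variant of Pradelski and Young [7] selects an equilibrium with the largest sum of utilities. Both admit some ties that we exclude, and both use moods and exact payoffs. The idea that one agent's search can unsettle another comes from [6]. Common test phases give convergence in weakly acyclic games under noise [8], and to mixed equilibria in almost all games [9]. The recent selection scheme of [13] uses one bit of additional feedback. Impossibility results for completely uncoupled rules appear in [6, 10], and Theorem 1(b) uses an indistinguishability argument of the same kind.

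*Larger classes of games.* Yongacoglu et al. [11] generalize weak acyclicity by letting agents that are not best responding switch arbitrarily. Here agents that *are* best responding must also move, and the example of Section 8 lies outside their class. Johnston et al. [12] show that most large generic games with a pure equilibrium are weakly acyclic. Our results cover the exceptions as well.

*Tools.* Agent-dependent time scales were used by Leslie and Collins [16] for strategy updates. Lemma 3 uses the contraction property of linear learning models [18]. Lemma 4 rests on a discrete counterpart of the volume preservation of replicator dynamics [17]. Lemma 8 is a version of Hajek's drift bound [19].

### 3.2 Contributions

- **(C1)** We introduce *aspiration-acyclic games*. They include all generic games with a pure equilibrium on networks in which no cycle lies strictly downstream of another. On every other network, no payoff-based rule learns all such games (Theorem 1).
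- **(C2)** In aspiration-acyclic games, under Assumptions 1–2 and Property 1, APLA with a small step size plays a strict equilibrium with probability $1-O(\lambda)$ after polynomial time (Theorem 2). With slowly decreasing step sizes it converges almost surely (Theorem 3).
- **(C3)** Under Assumptions 1–2 and Property 2, APLA with a small step size selects the patient agent's best pure equilibrium. This requires a generic game on the complete network, a low initial aspiration for that agent, and another agent with at least three actions (Theorem 4).
- **(C4)** Neither the bound $\bar\upsilon<\gamma$ nor the flat part of $\phi$ can be dropped (Proposition 2). Larger noise is tolerated if each agent adds a suitable margin to its aspiration (Corollary 1).

## 4 Aspiration-Acyclic Games

### 4.1 Traps

A Nash equilibrium is *strict* if every unilateral deviation lowers the utility of the deviator. Let $\mathcal A^*$ be the set of strict equilibria.

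**Definition 1 (Trap).** A nonempty set $\mathcal C\subseteq\mathcal A$ is a *trap* if, whenever $\alpha\in\mathcal C$ and $(b,\alpha_{-i})\notin\mathcal C$,
$$u_i(b,\alpha_{-i})<u_i(\alpha)=\max_{\mathcal C}u_i. \tag{1}$$
The game is *aspiration-acyclic* if every trap contains a strict equilibrium.

The inequality in (1) implies that a trap is closed under better replies. Hence every weakly acyclic game whose pure equilibria are strict is aspiration-acyclic. The equality in (1) is a much stronger restriction, as we show next.

### 4.2 Generic games on networks

A *network* $G$ is a directed graph without loops on the set of agents. Let $N_i$ be the set of agents $j$ with an arc $j\to i$.

**Definition 2 (Generic game).** A game is *generic on $G$* if each $u_i$ is an injective function of $(\alpha_i,\alpha_{N_i})$. When no network is named, the complete network is meant.

Among the games on $G$, the non-generic ones lie in finitely many hyperplanes. In a generic game, best replies are unique and all pure equilibria are strict.

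**Definition 3 (Admissible network).** A network is *admissible* if any two directed cycles joined by a directed path lie in the same strongly connected component.

All undirected networks, all strongly connected networks and all acyclic networks are admissible. A rule is *payoff-based* if each agent's choices depend only on its own past actions and measurements and on private randomization.

**Theorem 1 (Generic games on networks).**

*(a) If $G$ is admissible, every generic game on $G$ with a pure Nash equilibrium is aspiration-acyclic.*

*(b) If $G$ is not admissible, there are two generic games on $G$, with the same sets of utility values and each with a pure equilibrium, with the following property. Under any payoff-based rule, even without noise, one of the two games has*
$$\liminf_{t\to\infty}\mathbb P[\alpha(t)\text{ is a Nash equilibrium}]\le 1/2 .$$

*Proof.* (a) Let $\mathcal C$ be a trap and $\alpha^*$ a pure equilibrium. Starting from any profile in $\mathcal C$, we change one action at a time and reach an equilibrium without leaving $\mathcal C$.

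By genericity, all maximizers of $u_i$ on $\mathcal C$ have the same restriction $m^i$ to $N_i\cup\{i\}$. Say that $j\in N_i$ *releases* $i$ if the current action of $j$ differs from $m^i_j$. By (1), we stay in $\mathcal C$ when a released agent takes any action, and when any agent takes a best reply.

Let $\mathcal U$ be the set of agents that neither lie on a cycle nor can be reached from one. Let $\mathcal V$ be the set of agents that can be reached from a cycle but lie on none. The other agents form strongly connected components of size at least two. Arcs into agents of $\mathcal U$ start in $\mathcal U$. By admissibility, arcs into agents of such a component $S$ start in $S\cup\mathcal U$.

First let the agents of $\mathcal U$ best respond in topological order. They then play as in $\alpha^*$. Next consider each component $S$ in turn. If all its members are best responding, leave it unchanged. Otherwise proceed in three steps.

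*Step 1: $S$ has a spanning out-tree whose root has exactly one child.* Take any spanning out-tree of $S$ and a leaf $k$. Let $R$ be the set of vertices of $S\setminus\{k\}$ from which all of $S\setminus\{k\}$ can be reached within $S\setminus\{k\}$. This set contains the root of the tree, and no arc enters it from $S\setminus(R\cup\{k\})$. By strong connectivity, there is an arc $k\to r$ with $r\in R$. Add this arc to a spanning out-tree of $S\setminus\{k\}$ rooted at $r$.

*Step 2: release $r$.* Some $j\in S$ is not best responding. Let it best respond, and let $i\in S$ be an out-neighbor of $j$. Either before or after this move, $j$ releases $i$. Continue from a profile at which it does. A released agent can choose an action that releases any given out-neighbor. Following a directed path in $S$ from $i$ to $k$, we therefore release $k$, which then takes an action that releases $r$.

*Step 3: move $S$ to $\alpha^*$.* We claim that if a vertex $v$ is released by its parent, then its subtree can be moved to $\alpha^*$ without changing any other action. Use induction from the leaves. For each child in turn, $v$ takes an action that releases the child, and the subtree of that child is moved. The parent of $v$ does not move, so $v$ remains released and finally takes $\alpha^*_v$. Apply the claim to $r$, and then let $k$ best respond. Now $S\cup\mathcal U$ plays as in $\alpha^*$, so all members of $S$ are best responding.

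Finally, let the agents of $\mathcal V$ best respond in topological order. No stage affects the incentives of the agents treated earlier. The resulting profile is an equilibrium in $\mathcal C$.

(b) Take cycles $Z,Z'$ in different components with a path from $Z$ to $Z'$. Choose a shortest such path, and let $w\in Z'$ be its endpoint. Give every agent the actions $0,1$ and the utility
$$u_i(\alpha)=1+\mathbf 1[\alpha_i=f_i(\alpha_{N_i})]+\sum_{j\in N_i}2^{-j}\alpha_j ,$$
which is generic on $G$. For $i\ne w$ on $Z$ or $Z'$, let $f_i$ be the action of the predecessor of $i$ on its cycle. For an interior vertex of the path, let it be the action of the predecessor on the path. Let $f_w$ be the sum modulo 2 of the actions of the two predecessors of $w$ and a parameter $s\in\{0,1\}$. For all other agents let $f_i=0$.

Both games have pure equilibria, and in every one of them the agents of $Z$ play $s$. The set of agents from which $Z$ can be reached is closed under taking in-neighbors and does not contain $w$. Under a payoff-based rule, its actions thus have the same law in both games. At each time, the two probabilities of equilibrium play therefore sum to at most 1. ∎

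### 4.3 Aspiration paths

We now describe the routes that APLA can follow. A *pair* $(\alpha,r)$ consists of an action profile and a vector of idealized aspirations $r_i\in u_i(\mathcal A)$.

**Definition 4 (Aspiration path).** An *aspiration path* is a sequence of pairs in which every step has one of two forms.

- A *switch* replaces $\alpha$ by $(b,\alpha_{-i})$, where $b\ne\alpha_i$, and keeps $r$. It is allowed if $u_i(b,\alpha_{-i})\ge u_i(\alpha)$ or $u_i(\alpha)<r_i$.
- A *pause of level $k$* keeps $\alpha$ and replaces $r_i$ by $u_i(\alpha)$ for all $i\le k$.

**Lemma 2 (Aspiration paths).** *Let $\ell\le n$. From every pair, a path with pauses of level at most $\ell$ leads to a pair with the following property: the set $\mathcal C$ of profiles reachable from it by switches satisfies (1) for all deviations of agents $i\le\ell$. In particular, in an aspiration-acyclic game, a path leads from every pair to a strict equilibrium.*

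*Proof.* Among the reachable pairs, choose one that maximizes $(r_\ell,\dots,r_1)$ lexicographically. Suppose that $u_i(\beta)>r_i$ for some $\beta\in\mathcal C$ and $i\le\ell$. Moving to $\beta$ and pausing at level $i$ would raise $r_i$ and preserve $r_{i+1},\dots,r_\ell$, a contradiction. Hence $r_i\ge\max_{\mathcal C}u_i$ for $i\le\ell$.

A deviation of agent $i\le\ell$ that leaves $\mathcal C$ is not an allowed switch. It therefore lowers $u_i$ and starts from a profile with $u_i\ge r_i$, which gives (1). For $\ell=n$, the set $\mathcal C$ is a trap. ∎

## 5 Approximation of the Transition Probabilities

In Sections 5.1 and 5.2, Property 1 or Property 2 holds and $\epsilon$ is sufficiently small. Put $T=\lceil\epsilon^{-9/4}\rceil$.

### 5.1 The frozen process

The process *frozen at $\rho$* is obtained by removing the trembles and keeping the aspirations equal to $\rho$. The next two lemmas are proved in Appendix A.

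**Lemma 3 (Coupling).**

*(a) Two processes frozen at $\rho$ and started at $x$ and $y$ can be coupled so that all their actions agree with probability at least $1-\|x-y\|/(\epsilon h)$.*

*(b) APLA started at $(x,\rho)$ and the process frozen at $\rho$ and started at $y$ can be coupled so that their first $T$ action profiles agree with probability at least $1-\|x-y\|/(\epsilon h)-C\epsilon^{3/2}$.*

**Lemma 4 (Lock-in time).** *For every $\rho$ and every initial strategy profile, the frozen process plays one and the same action profile in all rounds after $T/2$, with probability at least $1-C\epsilon^2$.*

### 5.2 One-step transitions

Say that $x$ is *close to* $\alpha$ if $\|x-e_\alpha\|\le\lambda$. The state is *settled at* $\alpha$ if, in addition, $\rho_i\le u_i(\alpha)+\eta/2$ for all $i$. Put $L=\log(8H/\eta)$ and $W_k=\lceil L/(\epsilon\nu_k)\rceil$.

**Lemma 5 (One-step transitions).**

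*(a) (Lock-in.) From any state, with probability at least $1/2$, $x$ is close to some profile after $T$ rounds.*

*(b) (Switch.) Let $x$ be close to $\alpha$, and let $\beta=(b,\alpha_{-i})\neq\alpha$. Suppose that $u_i(\beta)\ge u_i(\alpha)$ or $\rho_i\ge u_i(\alpha)+\gamma-\eta/2$. With probability at least $c\lambda\epsilon$, $x$ is close to $\beta$ after $T+1$ rounds.*

*(c) (Pause.) Let $x$ be close to $\alpha$, and let $k\le n$, with $k<n$ under Property 2. With probability at least $c$, after $W_k$ rounds $x$ is close to $\alpha$ and $|\rho_i-u_i(\alpha)|\le\eta/4$ for all $i\le k$.*

*All aspirations in (b), and those of the agents $i>k$ in (c), change by $o(1)$.*

*Proof.* The last statement holds because $\rho_i$ moves by at most $H\epsilon\nu_i$ per round. Note also that playing one profile for at least $T/2$ consecutive rounds brings $x$ within $2n(1-\epsilon h)^{T/2}\le\lambda$ of it.

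(a) Combine Lemma 3(b), for $y=x$, with Lemma 4.

(b) The first round produces $\beta$ with probability at least $\lambda/(2|\mathcal A_i|)$. Let $(x',\rho')$ be the resulting state, and let $y$ be the result of applying the same update to $e_\alpha$. Then $\|x'-y\|\le\lambda$. Moreover, $y$ lies on the segment between $e_\alpha$ and $e_\beta$, and $y_{ib}\ge\epsilon h$.

The process frozen at $\rho'$ and started at $y$ plays only $\alpha$ and $\beta$. The conditional mean increment of $y_{ib}$ is
$$\epsilon\,y_{ib}(1-y_{ib})\,\big[\bar\phi_i(u_i(\beta),\rho_i')-\bar\phi_i(u_i(\alpha),\rho_i')\big].$$
If $u_i(\beta)\ge u_i(\alpha)$, the bracket is nonnegative by monotonicity. Otherwise $\rho_i'\ge u_i(\alpha)+\gamma-\eta$, so its second term equals the floor $h$ by Lemma 1(a), and it is again nonnegative.

Thus $y_{ib}$ is a submartingale, and $\beta$ is played in round $T$ with probability at least $\epsilon h$. By Lemma 4, the frozen process plays $\beta$ throughout $(T/2,T]$ with probability at least $\epsilon h-C\epsilon^2$. By Lemma 3(b), APLA does so with probability at least $\epsilon h/2$.

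(c) While $x$ is close to $\alpha$, this profile is played with probability at least $1-(n+1)\lambda$, and playing it keeps $x$ close to $\alpha$. Since $\lambda W_k\le L+1$, the probability of $W_k$ consecutive plays of $\alpha$ is bounded away from zero. On this event, for $i\le k$ and $\kappa=\epsilon\nu_i$,
$$\rho_i(W_k)-u_i(\alpha)=(1-\kappa)^{W_k}\big(\rho_i(0)-u_i(\alpha)\big)+\sum_{s=1}^{W_k}\kappa(1-\kappa)^{W_k-s}\upsilon_i(s).$$
The first term is at most $He^{-L}=\eta/8$ in absolute value. Unconditionally, the sum has mean zero and variance at most $\kappa\bar\upsilon^2$. Its absolute value thus exceeds $\eta/8$ with probability $o(1)$. ∎

Put $M=|\mathcal A|^{n+1}+3$ and $K=(q+2)(M+1)+1$.

**Proposition 1 (Hitting time).** *Let $E\subseteq\mathcal A^*$, and start the process at any time. Suppose that one of the following holds.*

*(i) Property 1 holds, and an aspiration path leads from every pair to $E$.*

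*(ii) Property 2 holds, $u_n$ equals a constant $u^*$ on $E$, and initially $|\rho_n-u^*|\le\eta/3$. From every pair with $r_n=u^*$, a path without pauses of level $n$ leads to $E$.*

*Then, with probability at least $1-e^{-1/\epsilon}$, the state is settled at an element of $E$ at some time within $\epsilon^{-K}/2$ rounds.*

*Proof.* Let $\ell=n$ in case (i) and $\ell=n-1$ in case (ii). In case (ii), $\rho_n$ moves by $o(1)$ in $\epsilon^{-K}$ rounds, so it stays within $\eta/2$ of $r_n=u^*$.

An *attempt* consists of a lock-in, a pause of level $\ell$, the steps of a shortest path to $E$ of the assumed kind, and a final pause of level $\ell$. There are at most $|\mathcal A|^{n+1}$ pairs, so an attempt has at most $M$ stages. We realize each stage by Lemma 5.

For $i\le\ell$, a pause of level at least $i$ gives $|\rho_i-r_i|\le\eta/4$. Every other stage changes this error by $o(1)$. Hence $|\rho_i-r_i|\le\eta/2$ for all $i$ after the first pause and after each later stage. If $u_i(\alpha)<r_i$, then $r_i\ge u_i(\alpha)+\gamma$, so Lemma 5(b) applies to every switch of the path. A successful attempt ends in a settled state.

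Each stage lasts at most $\epsilon^{-q-1}$ rounds and succeeds with conditional probability at least $\epsilon^{q+2}$. An attempt thus succeeds with probability at least $\epsilon^{(q+2)M}$, whatever happened before. There is time for at least $\epsilon^{-(q+2)M-1}$ attempts. ∎

### 5.3 Exit times

In the next lemma, each agent may use its own deterministic sequences $\epsilon_i(t)$, $\nu_i(t)\le1$ and $\lambda_i(t)\le\epsilon_i(t)$, with $\epsilon_i$ and $\nu_i$ nonincreasing. Its proof, in Appendix B, does not use Assumption 2. Apart from (2), the only property of $\phi$ that it uses is $0\le\phi\le H$.

**Lemma 6 (Exit time).** *Fix actions $a=(a_i)_{i\in J}$ for a set $J$ of agents. Put $y_i=1-x_{ia_i}$ and $\bar u_i=\max\{u_i(\alpha):\alpha_J=a\}$. Suppose that there are $c_1,\eta'>0$ with*
$$\bar\phi_i(u_i(\alpha),\rho_i)\ge\bar\phi_i(u_i(b,\alpha_{-i}),\rho_i)+c_1 \tag{2}$$
*whenever $i\in J$, $\alpha_J=a$, $b\ne a_i$ and $\rho_i\le\bar u_i+\eta'$. Then, for every sufficiently small $\theta>0$, there is $c>0$ such that the following holds for sufficiently small step sizes.*

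*Let $y_i(0)\le\theta/2$ and $\rho_i(0)\le\bar u_i+\eta'/2$ for $i\in J$. Let $\sigma$ be the first time at which $y_i\ge\theta$ or $\rho_i\ge\bar u_i+\eta'$ for some $i\in J$. Then*
$$\mathbb P[\sigma\le t]\le2\sum_{i\in J}\sum_{s<t}e^{-c/\epsilon_i(s)}. \tag{3}$$
*If $\epsilon$ and $\lambda$ are constant, then also $\mathbb E[y_i(t)\mathbf 1_{\sigma>t}]\le y_i(0)+2H\lambda/c_1$.*

By Lemma 1(b), condition (2) holds with $\eta'=\eta$ when $J$ contains all agents and $a$ is a strict equilibrium. Under Property 1 or 2, it follows that if the state at time $s$ is settled at $\alpha^*\in\mathcal A^*$, then
$$\mathbb P[\alpha(s+t)\ne\alpha^*\mid\mathcal F_s]\le C\lambda+2nt\,e^{-c/\epsilon},\qquad t\ge1. \tag{4}$$

## 6 Stochastic Stability and Almost Sure Convergence

By Theorem 1, both results of this section apply to every generic game with a pure equilibrium on an admissible network.

**Theorem 2 (Constant step size).** *Consider an aspiration-acyclic game, and let Assumptions 1–2 and Property 1 hold. For every $\theta>0$ there are $c,C>0$ such that, for all sufficiently small $\epsilon$, all initial states and all $t\ge\epsilon^{-K}$,*
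$$\mathbb P[\alpha(t)\notin\mathcal A^*]\le C\lambda,\qquad \mathbb P\Big[\min_{\alpha\in\mathcal A^*}\|x(t)-e_\alpha\|\ge\theta\Big]\le e^{-c/\epsilon}.$$

*Proof.* Apply Lemma 2 and Proposition 1(i), with $E=\mathcal A^*$, from time $t-\lfloor\epsilon^{-K}\rfloor$. Except with probability $e^{-1/\epsilon}$, the state is settled at a strict equilibrium at some time between then and $t-1$. From the first such time, at most $\epsilon^{-K}$ rounds remain. The strong Markov property and (4) give the first bound. For the second, use (3) with a threshold of at most $\theta/(2n)$. ∎

Every invariant probability measure obeys the same bounds, since it can be taken as the initial law. Thus only strict equilibria are stochastically stable. The order $\lambda$ cannot be improved, because the trembles of a single agent already give $\mathbb P[\alpha(t)\notin\mathcal A^*]\ge\lambda/2$.

**Theorem 3 (Almost sure convergence).** *Consider an aspiration-acyclic game under Assumptions 1–2. Let the exponents be as in Property 1, and let agent $i$ use*
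$$\epsilon_i(t)=\frac{\epsilon_0}{\lceil\log_2(t+t_i)\rceil^2},\qquad \nu_i(t)=\epsilon_i(t)^{p_i},\qquad \lambda_i(t)=\epsilon_i(t)^q,$$
*where $0<\epsilon_0<\min\{1,1/H\}$ and the offsets $t_i\ge2$ are arbitrary. From every initial state, $x(t)$ converges almost surely to $e_{\alpha^*}$ for a random strict equilibrium $\alpha^*$, and the frequency of play of $\alpha^*$ tends to 1.*

*Proof.* Fix a small $\theta>0$. For large $k$, all agents use $\epsilon=\epsilon_0k^{-2}$ during $[2^{k-1},3\cdot2^{k-2}]$, and this interval is longer than $\epsilon^{-K}$. By Lemma 2 and Proposition 1, the state is settled at a strict equilibrium at some time in the interval, except with probability $e^{-1/\epsilon}$. By (3), the probability that $x$ later moves to distance $2n\theta$ from this equilibrium is at most
$$2\sum_i\sum_{s\ge2^{k-1}}e^{-c/\epsilon_i(s)}.$$
This is the tail of a convergent series.

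Letting $k\to\infty$ shows that, almost surely, $x(t)$ eventually stays within $2n\theta$ of one strict equilibrium. Now let $\theta\downarrow0$ along a sequence. Distinct pure profiles are at distance at least 2, so the equilibrium is the same for all small $\theta$, and $x(t)$ converges to it. Since $\lambda_i(t)\to0$, the claim on frequencies follows from the strong law for bounded martingale differences. ∎

With privately drawn exponents, all agents in Theorem 3 run independent copies of one algorithm, and they need not know $n$ or the network. The convergence is that of strategies. The actions still tremble infinitely often.

## 7 Selection of a Pareto-Undominated Equilibrium

Consider a generic game on the complete network that has a pure equilibrium. Let $\alpha^*$ be the unique pure equilibrium that maximizes $u_n$, and put $u^*=u_n(\alpha^*)$. No other pure equilibrium Pareto dominates $\alpha^*$. If one pure equilibrium dominates all the others, it is $\alpha^*$.

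**Lemma 7 (Paths to the best equilibrium).** *Suppose that some agent $j<n$ has at least three actions. Then, from every pair with $r_n=u^*$, an aspiration path without pauses of level $n$ leads to $\alpha^*$.*

*Proof.* Take $\mathcal C$ from Lemma 2 with $\ell=n-1$. It is closed under better replies. An agent $i<n$ can take any action without leaving $\mathcal C$, except possibly at the unique maximizer $m^i$ of $u_i$ on $\mathcal C$. Agent $n$ can do so wherever $u_n<u^*$. If $\mathcal C$ is a single profile, this profile is therefore an equilibrium with $u_n\ge u^*$, so it is $\alpha^*$.

Otherwise $\mathcal C$ contains a profile other than $m^j$. It then contains a whole *line*, meaning all profiles obtained from a given one by varying the action of $j$. Let $i<n$ with $i\ne j$, and let $b\in\mathcal A_i$. At least two points of the line differ from $m^i$, so they stay in $\mathcal C$ when the action of $i$ is changed to $b$. One of the two resulting profiles differs from $m^j$, so the whole line through them lies in $\mathcal C$.

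Repeating this for each such $i$, we find a profile in $\mathcal C$ at which all agents except possibly $n$ play as in $\alpha^*$. A best reply of agent $n$ gives $\alpha^*\in\mathcal C$. ∎

**Theorem 4 (The patient agent's best equilibrium is selected).** *Consider a generic game on the complete network that has a pure equilibrium, and suppose that some agent other than $n$ has at least three actions. Let Assumptions 1–2 and Property 2 hold, and let $\rho_n(0)\le u^*$, for instance $\rho_n(0)=0$. Then, for all sufficiently small $\epsilon$,*
$$\mathbb P[\alpha(t)\ne\alpha^*]\le C\lambda\qquad\text{for all }t\ge\exp(\epsilon^{-2}).$$

*Proof.* Let $B=\lceil\epsilon^{-K-1}\rceil$. By Lemma 7, Proposition 1(ii) and (4),
$$|\rho_n(s)-u^*|\le\eta/3\quad\Longrightarrow\quad\mathbb P[\alpha(t)\ne\alpha^*\mid\mathcal F_s]\le C\lambda\quad\text{for }s+\epsilon^{-K}\le t\le s+B. \tag{5}$$
We show that $\rho_n$ enters this band and then never leaves it, with high probability. Let $\tau$ be the first time at which $\rho_n\ge u^*-\eta/16$. Since $\rho_n(0)\le u^*$ and the increments are $o(1)$, we have $|\rho_n(\tau)-u^*|\le\eta/16$.

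*Step 1: entering the band.* Start from any state at a time before $\min\{\tau,\exp(\epsilon^{-2})\}$. In each round, $\alpha^*$ is played with probability at least $\lambda^n/|\mathcal A|$. After $\lceil\log(2n/\lambda)/(\epsilon h)\rceil$ consecutive plays, $x$ is close to $\alpha^*$. Follow these plays by a pause of level $n-1$. All of this has probability at least $\exp(-C\epsilon^{-1}\log^2(1/\epsilon))$. At its end, either $\tau$ has occurred or the state is settled at $\alpha^*$.

In the latter case, consider the next $R=\lceil e^{2/\sqrt\epsilon}\rceil$ rounds. By (4), each measurement of agent $n$ in these rounds has mean $u^*+o(1)$. The final value of $\rho_n$ is a deterministic convex combination of these measurements and its starting value. The weight of the starting value is at most $\exp(-R\epsilon^3e^{-1/\sqrt\epsilon}/2)=o(1)$. The final value thus has mean $u^*+o(1)$. As it is bounded by $H$, it is at least $u^*-\eta/16$ with probability bounded away from zero.

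So each such trial, of at most $2R$ rounds, reaches $\tau$ with conditional probability at least $\exp(-\epsilon^{-3/2})$. Repeating the trials gives
$$\mathbb P\big[\tau>\tfrac12\exp(\epsilon^{-2})\big]\le\lambda. \tag{6}$$

*Step 2: staying in the band.* Condition on $\mathcal F_\tau$, and divide the following rounds into blocks of length $B$. Put $z_j=\rho_n(\tau+jB)-u^*$, and let $\kappa_j$ be the sum of $\epsilon\nu_n(t)$ over block $j$. The $\kappa_j$ are nonincreasing, and
$$|z_{j+1}-z_j|\le H\kappa_j,\qquad \kappa_j\le Be^{-1/\sqrt\epsilon}/\log(j+3).$$
Within a block, $\nu_n$ varies by a factor of at most $\log(B+3)$. The first $\epsilon^{-K}$ rounds therefore carry a fraction $o(1)$ of $\kappa_j$. Also, $\rho_n$ changes by $o(1)$ within a block. If $|z_j|\le\eta/4$, then (5) gives
$$\mathbb E[z_{j+1}-z_j\mid\mathcal F_{\tau+jB}]=\kappa_j\,(-z_j+o(1)).$$
Apply Lemma 8 of Appendix B to $z_j$ and to $-z_j$, with $v=w=\eta/8$ and $b=\eta/16$, stopping when $|z_j|\ge\eta/4$. For small $\epsilon$ this yields
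$$\mathbb P\big[|z_j|\ge\eta/4\text{ for some }j\big]\le2\sum_{j\ge0}e^{-c/\kappa_j}\le2\sum_{j\ge0}(j+3)^{-1/\epsilon}\le\lambda. \tag{7}$$

Now let $t\ge\exp(\epsilon^{-2})$. By (6) and (7), $|\rho_n(t-B)-u^*|\le\eta/3$ with probability at least $1-2\lambda$. Apply (5) with $s=t-B$. ∎

In words, one long stay at $\alpha^*$ raises the aspiration of the patient agent to $u^*$. Every other equilibrium then disappoints it, and the process returns to $\alpha^*$ before that aspiration has time to fall.

## 8 Illustration and Role of the Hypotheses

Consider four agents on the undirected path $1-2-3-4$, each with actions $0$ and $1$. For a constant $U>\bar\upsilon+h$, let
$$\begin{aligned}
u_1&=U+2\cdot\mathbf 1[\alpha_1=\alpha_2]+\alpha_2, & u_2&=U+4\cdot\mathbf 1[\alpha_1+\alpha_2+\alpha_3\text{ is odd}]+2\alpha_1+\alpha_3,\\
u_3&=U+4\cdot\mathbf 1[\alpha_3=\alpha_4]+2\alpha_4+\alpha_2, & u_4&=U+2\cdot\mathbf 1[\alpha_3=\alpha_4]+\alpha_3.
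\end{aligned}$$
This game is generic on the path and has gap $\gamma=1$. Its pure equilibria are $0011$ and $1111$. When $\alpha_3=\alpha_4=0$, agents 1 and 2 play matching pennies, while agents 3 and 4 play strict best replies. The game is therefore neither weakly acyclic nor generalized weakly acyclic in the sense of [11].

APLA can escape as follows. Better replies lead to $1100$, where a pause raises $r_3$ to $U+5$. Agent 2 then moves to $1000$, which disappoints agent 3. That agent may now switch to action 1, although it loses by doing so. Better replies of agents 4 and 2 then lead to $1111$.

The same game shows which hypotheses are needed.

**Proposition 2 (Necessity of the noise bound and of the floor).** *Consider this game under Assumption 1, started at $x=e_{0000}$ and $\rho_i=u_i(0000)$. Suppose that one of the following holds.*

*(a) Each $\upsilon_i$ equals $\pm1$ with equal probabilities, so that $\bar\upsilon=\gamma$, and $\zeta$ is arbitrary.*

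*(b) The factor $\phi$ is replaced by a continuous function with values in $[0,H]$ that is strictly increasing in $v$, for instance the PLA factor $\phi(v,\rho)=v$.*

*Then the conclusion of Theorem 2 fails, and so does that of Theorem 3 for all sufficiently small $\epsilon_0$.*

*Proof.* We check (2) for $J=\{3,4\}$ and $a=(0,0)$. If $i\in J$ and $\alpha_J=a$, then $u_i(\alpha)\ge\bar u_i-1$, and a deviation costs agent $i$ at least 2.

In case (b), condition (2) follows from continuity and compactness. In case (a), choose $\eta'$ with $\zeta\eta'\le1$. When $\upsilon_i=1$, conforming is reinforced by at least $u_i(\alpha)+1-\zeta\eta'$, and deviating by at most $u_i(\alpha)-1$. When $\upsilon_i=-1$, the difference is nonnegative. So (2) holds with $c_1=1/2$.

For a constant step size, (3) shows that agent 3 keeps probability above $1-\theta$ on action 0 for any time polynomial in $1/\epsilon$, with probability $1-o(1)$. Under the schedule of Theorem 3 with small $\epsilon_0$, the infinite sum in (3) is less than 1, so agent 3 does so forever with positive probability. Both equilibria have $\alpha_3=1$. ∎

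The noise bound can be removed if each agent knows the upper end of its noise to within $\gamma$.

**Corollary 1 (Noise of any bounded size).** *Let Assumption 1 hold, and let $s_i$ be the essential supremum of $\upsilon_i$. Let agent $i$ use $\phi(\tilde u_i,\rho_i+\xi_i)$, where $s_i-\gamma<\xi_i<s_i$ and $\zeta\ge H/(\gamma+\xi_i-s_i)$. Then Theorems 2–4 hold without Assumption 2.*

*Proof.* The proof of Lemma 1(a) applies with $s_i-\xi_i$ in place of $\bar\upsilon$. That of Lemma 1(b) applies with the event $\{\upsilon_i\ge\xi_i\}$, which has positive probability. All other arguments use only Lemma 1 and the bounds, monotonicity and Lipschitz property of $\phi$. ∎

## 9 Conclusions

With separated aspiration rates, rare trembles and Assumptions 1–2, APLA learns a pure equilibrium in every generic game that has one. It does so on exactly those networks on which this is possible for any payoff-based rule. Under the conditions of Theorem 4, a single patient agent steers the process to a pure equilibrium that no other one Pareto dominates.

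The time bounds are not practical. The exponent $K$ is very large, and the waiting time in Theorem 4 is exponential in $\epsilon^{-2}$. We have also not determined whether Theorems 2 and 3 remain true when all agents share one aspiration rate.

## Appendix A: Proofs for the Frozen Process

### A.1 Proof of Lemma 3 (Coupling)

Use the same noise in both processes, and couple each agent's action draws maximally.

(a) As long as the actions agree, $\|x(t)-y(t)\|\le(1-\epsilon h)^t\|x-y\|$. This distance bounds the conditional probability of a first disagreement in round $t+1$. Summing over $t$ gives the claim.

(b) Since $\epsilon\nu_i\le\epsilon^6$, we have $|\rho_i(t)-\rho_i|\le H\epsilon^6T$ for $t\le T$. As long as the actions agree, the Lipschitz property of $\phi$ gives
$$\|x(t+1)-y(t+1)\|\le(1-\epsilon h)\|x(t)-y(t)\|+2n\zeta H\epsilon^7T.$$
Hence $\|x(t)-y(t)\|\le(1-\epsilon h)^t\|x-y\|+C\epsilon^6T$. Trembles add at most $n\lambda\le n\epsilon^6$ per round to the probability of a disagreement. Sum over $t<T$, and use $\epsilon^6T^2\le C\epsilon^{3/2}$. ∎

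### A.2 Proof of Lemma 4 (Lock-in time)

Put $\delta=\epsilon^3$, $N=\lceil4\log(1/\epsilon)/(\epsilon h)\rceil$ and $T'=\lceil\epsilon^{-17/8}\rceil$. Fix nonempty sets $\mathcal B_i\subseteq\mathcal A_i$, and let $X$ be the face of strategy profiles with exactly these supports. The frozen process preserves $X$. Suppose that its dimension $d=\sum_i(|\mathcal B_i|-1)$ is positive. Let
$$D=\{x\in X:\ x_{ia}\ge\delta\text{ for all }i\text{ and }a\in\mathcal B_i\},$$
and let $\tau$ be the first time at which $x(t)\notin D$.

*Step 1: a Poincaré inequality.* For $\alpha\in\prod_i\mathcal B_i$, the variables $x_{ia}$ with $a\in\mathcal B_i\setminus\{\alpha_i\}$ are coordinates on $X$. Lebesgue measure $dx$ in these coordinates does not depend on $\alpha$. With $x_\alpha=\prod_ix_{i\alpha_i}$, define
$$\mu(dx)=\prod_i\prod_{a\in\mathcal B_i}x_{ia}^{-1}\,dx,\qquad \mu_\alpha(dx)=x_\alpha\,\mu(dx)=\prod_i\prod_{a\in\mathcal B_i\setminus\{\alpha_i\}}\frac{dx_{ia}}{x_{ia}}.$$
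Then $\mu=\sum_\alpha\mu_\alpha$ and $\mu(D)\le\delta^{-d-n}$.

Let $S_\alpha g(x)$ be the mean of $g$ after one update from $x$, given that $\alpha$ is played. The transition operator is $P=\sum_\alpha x_\alpha S_\alpha$. Given the noise, this update multiplies each of the above coordinates of agent $i$ by $1-\epsilon\phi(\tilde u_i,\rho_i)$, which does not depend on $x$. It therefore maps $X$ injectively into itself and preserves $\mu_\alpha$. By Jensen's inequality, $S_\alpha$ is a contraction of $L^2(\mu_\alpha)$.

Let $g$ be bounded and vanish outside $D$. Since $(1-\epsilon h)^N<\delta$, we have $S_\alpha^Ng=0$, so $g=\sum_{j<N}S_\alpha^j(g-S_\alpha g)$. Using the contraction property twice,
$$\|g\|^2_{L^2(\mu_\alpha)}\le N^2\|g-S_\alpha g\|^2_{L^2(\mu_\alpha)}\le2N^2\langle g,g-S_\alpha g\rangle_{\mu_\alpha}.$$
Summing over $\alpha$ gives
$$\|g\|^2_{L^2(\mu)}\le2N^2\langle g,g-Pg\rangle_\mu. \tag{8}$$

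*Step 2: most starting points leave $D$ quickly.* From any point of $D$, the process leaves $D$ within $N$ rounds with probability at least $\delta^{nN}$, by repeating one profile. So each moment of $\tau$ is a bounded function of the starting point. Put $g_0=\mathbf 1_D$ and, for $k\ge1$,
$$g_k(x)=\mathbb E_x\sum_{t<\tau}g_{k-1}(x(t))=\mathbb E_x\binom{\tau+k-1}{k}\ge\frac{\mathbb E_x\tau^k}{k!}.$$
These functions are bounded, vanish outside $D$, and satisfy $g_k-Pg_k=g_{k-1}$ on $D$. By (8) and the Cauchy–Schwarz inequality, $\|g_k\|_{L^2(\mu)}\le2N^2\|g_{k-1}\|_{L^2(\mu)}$. Since $\mu$ dominates Lebesgue measure, Markov's inequality gives
$$\int_X\mathbb P_x[\tau>T']\,dx\le k!\,(2N^2/T')^k\,\delta^{-d-n}.$$
For small $\epsilon$ we have $2N^2/T'\le\epsilon^{1/9}$. With a large fixed $k$, the integral is therefore at most $\epsilon^3\delta^d$.

For any $x\in X$, the points of $X$ within distance $\delta$ of $x$ have volume at least $c\delta^d$. Indeed, they include the copy of $X$ shrunk towards $x$ by the factor $\delta/(2n)$. Hence one of them, say $y$, satisfies $\mathbb P_y[\tau>T']\le\epsilon^2$.

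*Step 3: induction on the dimension.* Let $f_d$ be the supremum, over starting points in faces of dimension at most $d$, of the probability that the action profile is not constant after round $dT'$. Clearly $f_0=0$.

Let $x\in X$. By Lemma 3(a), replacing $x$ by the point $y$ of Step 2 changes this probability by at most $\delta/(\epsilon h)$. From $y$, the process leaves $D$ by time $T'$, except with probability $\epsilon^2$. It is then within distance $2\delta$ of a face of dimension $d-1$. The strong Markov property and a second use of Lemma 3(a) give
$$f_d\le f_{d-1}+\epsilon^2+3\delta/(\epsilon h).$$
Thus $f_d\le C\epsilon^2$ for every face. Finally, $dT'\le T/2$ for small $\epsilon$. ∎

## Appendix B: Proof of the Exit-Time Bound

### B.1 A drift bound

**Lemma 8 (Drift).** *Let $V_t$ be adapted, let $\sigma$ be a stopping time, and let $\kappa_0\ge\kappa_1\ge\dots>0$ and $b,w>0$ be constants. Suppose that $V_0\le v$, that $|V_{t+1}-V_t|\le H\kappa_t\le w/2$, and that*
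$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\le-b\kappa_t\quad\text{on }\{t<\sigma,\ V_t>v\}.$$
*Then*
$$\mathbb P\big[V_r\ge v+w\text{ for some }r\le\min\{t,\sigma\}\big]\le\sum_{s<t}\exp\Big(-\frac{bw}{2H^2\kappa_s}\Big).$$

*Proof.* On this event, let $s<r$ be the last time with $V_s\le v$. Then $V_{s+1}\le v+w/2$. So from time $s+1$ the process rises by at least $w/2$, without returning to $(-\infty,v]$ and no later than time $\sigma$.

Now fix $s$, and put $\vartheta=b/(H^2\kappa_s)$. Stop the process $\exp(\vartheta(V_r-V_{s+1}))$, $r\ge s+1$, as soon as $V_r\le v$ or $r\ge\sigma$. By Hoeffding's lemma it is a supermartingale, because $-\vartheta b\kappa_r+\vartheta^2H^2\kappa_r^2/2\le0$. The rise thus has probability at most $e^{-\vartheta w/2}$. Sum over $s$. ∎

### B.2 Proof of Lemma 6 (Exit time)

Let all step sizes be at most $\theta$, and let $i\in J$. Before time $\sigma$, the probability that some member of $J$ deviates from $a$ in the next round is at most $2n\theta$.

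Given the actions $\alpha_{-i}$, and given that agent $i$ does not tremble, the mean increment of $y_i$ is
$$\epsilon_i(1-y_i)\sum_{b\ne a_i}x_{ib}\big[\bar\phi_i(u_i(b,\alpha_{-i}),\rho_i)-\bar\phi_i(u_i(a_i,\alpha_{-i}),\rho_i)\big].$$
Each bracket is at most $-c_1$ if the other members of $J$ follow $a$, and at most $H$ otherwise. A tremble increases $y_i$ by at most $\epsilon_iH$. For small $\theta$, therefore,
$$\mathbb E[y_i(t+1)-y_i(t)\mid\mathcal F_t]\le\epsilon_i\big(-c_1y_i/2+H\lambda_i\big)\quad\text{on }\{t<\sigma\}. \tag{9}$$
If $y_i>\theta/2$ and the step sizes are small, the right side is at most $-c_1\theta\epsilon_i/8$.

Similarly, before time $\sigma$ the mean increment of $\rho_i$ is at most $\epsilon_i\nu_i(\bar u_i+2n\theta H-\rho_i)$. For small $\theta$, this is at most $-\epsilon_i\nu_i\eta'/4$ whenever $\rho_i>\bar u_i+\eta'/2$.

Apply Lemma 8 to each $y_i$ with $\kappa_t=\epsilon_i(t)$, and to each $\rho_i$ with $\kappa_t=\epsilon_i(t)\nu_i(t)\le\epsilon_i(t)$. A union bound gives (3).

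For constant $\epsilon$ and $\lambda$, inequality (9) gives
$$\mathbb E[y_i(t+1)\mathbf 1_{\sigma>t+1}]\le(1-c_1\epsilon/2)\,\mathbb E[y_i(t)\mathbf 1_{\sigma>t}]+\epsilon H\lambda .$$
Iterating this proves the last claim. ∎
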